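# Non-Convex Dirty Models without Spurious Stationary Points: A Sharp Reduction from Gaussian Regression to Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

A dirty model writes a parameter as a sum of structured parts. We show that giving each part its own folded concave penalty can create spurious local minima, even for an orthogonal design. We therefore superpose the structures first and relax the result once.

For every closed model, under a restricted strong convexity condition, all stationary points of the resulting program are statistically accurate. If the oracle estimator passes one denoising test, it is the only stationary point. No incoherence condition and no bound on the size of the parameter is needed.

For Gaussian designs, the condition holds once $n\ge(2+o(1))\chi\omega^2$ as $\omega\to\infty$. Here $\chi$ bounds the condition number of the covariance and $\omega$ is the Gaussian width of the model at the target. A damped gradient method then converges linearly, with one call to an exact denoiser per step. In the worst case over models this threshold is sharp, including the constant 2: below it, any algorithm that knows the model only through its denoiser, and the covariance only through eigenvalue bounds, needs exponentially many calls.

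For sparse + group-sparse models with disjoint groups the denoiser runs in polynomial time, and we obtain exact support recovery under minimum signal conditions.

## 1. Introduction

High-dimensional parameters often have several kinds of structure at once. In multi-task regression, some features are shared and others belong to a single task. Dirty models express this as a superposition (Jalali et al., 2010; Yang & Ravikumar, 2013). Their classical guarantees need incoherence, either between the structures or between relevant and irrelevant covariates.

Yang & Lozano (2017) set out to remove such conditions for sparse + group-sparse models. They bound the error of the sum of the parts for a convex estimator. For support recovery they combine two non-convex penalties and argue, following Loh & Wainwright (2015; 2017), that every stationary point lies on the right support. As in those works, the program is confined to a norm ball, and the required sample size grows with the magnitude of the parameter.

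The underlying question is general. *Which structures admit a regularizer with the oracle property and no spurious stationary points, and how many samples does this take?* We call a stationary point spurious if it misses the statistical guarantee sought. Our contributions are as follows.

- The combined penalty of Yang & Lozano is not weakly convex in general, and their claim about stationary points fails in a two-dimensional example (Proposition 1).
- Under restricted strong convexity, one construction works for every closed model (Theorems 1 and 2). For Gaussian designs, about $2\chi\omega^2$ samples suffice for estimation (Corollary 1).
- For sparse + group-sparse Gaussian regression with sufficiently large nonzero coefficients, the oracle estimator is the only stationary point in all of $\mathbb R^p$ (Corollary 2).
- At the sample size of Corollary 1, regression reduces to logarithmically many denoising problems (Theorem 3, Corollary 3). No black-box reduction with subexponentially many calls works for all models below $2\chi\omega^2$ (Theorem 4).

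**Related work.** Our regularizer is the proximal hull of Rockafellar & Wets (1998), studied as the quadratic envelope by Carlsson (2019). For plain sparsity, Carlsson et al. (2020) prove oracle and uniqueness results for it under near-isometry conditions. The new step here is to read it as a minimal variance, and to use that variance to pay for the tolerance term in restricted strong convexity.

For convex models and isotropic Gaussian designs, the recovery threshold is $\omega^2$ (Chandrasekaran et al., 2012; Amelunxen et al., 2014). For general non-convex models, the global guarantees for projected gradient descent that we know assume a near-isometry (Baraniuk et al., 2010; Blumensath, 2011), or an isotropic design and a larger multiple of $\omega^2$ (Oymak et al., 2018).

Arbitrary condition numbers have been handled for sparsity and rank by enlarging the model (Jain et al., 2014; Liu & Barber, 2020; Axiotis & Sviridenko, 2022). For sparse least squares, Lin et al. (2026) show under a small-set expansion hypothesis that the enlargement cannot be a sublinear power of the condition number. Our upper bound needs no enlargement. Our lower bound is unconditional, but concerns black-box algorithms.

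## 2. Dirty Models: Setup and Formulations

A *model* is a closed set $\mathcal M\subseteq\mathbb R^p$ with at least two points, together with a lower semicontinuous cost $F:\mathcal M\to[0,\infty)$. For a dirty model, $\mathcal M$ is the closure of a sum of structured sets. The loss $\mathcal L:\mathbb R^p\to\mathbb R$ is continuously differentiable, and $\|\cdot\|$ is the Euclidean norm. Given $\mu>0$, a *denoiser* returns

$$\mathcal D(v)\in\operatorname*{argmin}_{z\in\mathcal M}\ \tfrac\mu2\|z-v\|^2+F(z).$$

When $F=0$, this is a projection onto $\mathcal M$.

**Example 1 (sparse + group-sparse).** Partition the $p\ge2$ coordinates into $q$ groups of size at most $m$. Let $\mathcal M$ consist of the sums $\alpha+\beta$, where $\alpha$ has at most $s$ nonzero entries and $\beta$ has at most $s_{\mathcal G}$ nonzero groups. Let

$$F(\theta)=\nu_1\,\#\{j:\theta_j\ne0\}+\nu_2\,\#\{g:\theta_g\ne0\}.\tag{1}$$

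To denoise, sort each group by magnitude. A group either keeps its $j$ largest entries and uses $j$ of the budget $s$, or keeps the best number of entries and uses one of the budget $s_{\mathcal G}$. Dynamic programming over the groups then takes $O(p(s+1)(s_{\mathcal G}+1))$ operations.

**Example 2 (sparse + low-rank).** Let $\mathcal M$ be the closure of the set of $d_1\times d_2$ matrices that are a sum of a matrix of rank at most $r$ and an $s$-sparse matrix. Here $p=d_1d_2\ge2$. Our results on stationary points apply, but we do not supply an efficient denoiser.

### 2.1. Combining non-convex penalties

The regularizer of Yang & Lozano is

$$\mathcal R_\square(\theta)=\inf_{\alpha+\beta=\theta}\ \sum_j\rho_{\lambda_1}(\alpha_j)+\sum_g\rho_{\lambda_2}(\|\beta_g\|_a),$$

where $\rho_\lambda$ is a folded concave penalty. Take the MCP $\rho_\lambda(t)=\int_0^{|t|}(\lambda-x/4)_+\,dx$.

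**Proposition 1.** *Let $p=2$, with one group and any $a\in[1,\infty]$. For $\lambda>0$, set $\lambda_1=\lambda$, $\lambda_2=\sqrt{1.1}\,\lambda$, $\theta^*=(9\lambda,0)$ and $y=(9\lambda,\lambda/4)$. Then $\mathcal R_\square+c\|\cdot\|^2$ is not convex for any $c$. Both $\theta^*$ and $y$ are strict local minima of $\frac12\|\theta-y\|^2+\mathcal R_\square(\theta)$.*

Here the loss has curvature 1, the penalty has concavity $1/4$, and the off-support dual variable has dual norm $1/4$. A fixed side constraint is inactive for small $\lambda$. Yet the local minimum $y$ contains a false positive. The step that fails in the original argument is the use of Lemma 5 in inequality (39) of Yang & Lozano (2017): $\mathcal R_\square$ has a concave kink where the best decomposition switches.

### 2.2. Relaxing the superposition

A *mixture* is a random vector $Z$ with finitely many values, all in $\mathcal M$. Write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. We study the program

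$$\underset{\theta}{\text{minimize}}\ \ f(\theta)=\mathcal L(\theta)+\mathcal R(\theta),\qquad \mathcal R(\theta)=\min_{\mathbb EZ=\theta}\Big\{\mathbb EF(Z)+\frac\mu2\operatorname{Var}Z\Big\}.\tag{2}$$

Extend $F$ by $+\infty$ off $\mathcal M$. Then $\mathcal R+\frac\mu2\|\cdot\|^2$ is the convex hull of $F+\frac\mu2\|\cdot\|^2$. The convex hull of a proper, lower semicontinuous function of superlinear growth is lower semicontinuous, and its defining infimum is attained on its domain (Rockafellar & Wets, 1998, Corollary 3.47).

Thus $\mathcal R$ is weakly convex, with domain $\operatorname{conv}\mathcal M$. In both examples this domain is $\mathbb R^p$, so (2) is unconstrained.

A point $\widetilde\theta\in\operatorname{conv}\mathcal M$ is *stationary* if the directional derivative satisfies $f'(\widetilde\theta;\theta-\widetilde\theta)\ge0$ for all $\theta\in\operatorname{conv}\mathcal M$. This includes every local minimum and every point with a zero subgradient.

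## 3. Statistical Guarantees: $\ell_2$ Error Bounds

We impose one condition, at a reference point $u\in\mathcal M$.

**(RSC)** There are $\kappa>\tau\ge0$ such that every mixture $Z$, with mean $\theta$, satisfies

$$\langle\nabla\mathcal L(\theta)-\nabla\mathcal L(u),\theta-u\rangle\ge\kappa\|\theta-u\|^2-\tau\operatorname{Var}Z.\tag{3}$$

Throughout, we set $\mu=\kappa+\tau$ and $\gamma=(\kappa-\tau)/2$.

The usual global form of restricted strong convexity implies (RSC). Suppose the left side of (3) is always at least $\kappa_1\|\theta-u\|^2-\tau_1\|\theta-u\|_\eta^2$, for a norm with $\|\cdot\|_\eta\le\Psi\|\cdot\|$ on $\mathcal M-u$. Jensen's inequality gives (3) with $\tau=\tau_1\Psi^2$ and $\kappa=\kappa_1-\tau$, so $2\tau_1\Psi^2<\kappa_1$ suffices.

The noise enters through the *denoising gap*

$$G(u)=\sup_{z\in\mathcal M}\Big\{F(u)-F(z)-\langle\nabla\mathcal L(u),z-u\rangle-\frac\gamma2\|z-u\|^2\Big\}\in[0,\infty).\tag{4}$$

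It is zero exactly when $u$ solves the denoising problem with input $u-\nabla\mathcal L(u)/\gamma$ and with $\gamma$ in place of $\mu$.

**Theorem 1.** *Suppose (RSC) holds at $u$. Then $f$ has a global minimum, and every $\theta\in\operatorname{conv}\mathcal M$ satisfies*

$$f'(\theta;u-\theta)\le G(u)-\frac\gamma2\|\theta-u\|^2.$$

*In particular, every stationary point of (2) satisfies $\|\widetilde\theta-u\|^2\le2G(u)/\gamma$.*

The loss need not be convex, and nothing is assumed about the angles between the superposed structures.

**Gaussian regression.** Let $y=X\theta^*+w$ with $\theta^*\in\mathcal M$, and let $\mathcal L(\theta)=\|y-X\theta\|^2/(2n)$. The rows of $X$ are independent $N(0,\Sigma)$ vectors, and $w$ is independent of $X$. The covariance is unknown, apart from bounds $0\prec C_{\min}I\preceq\Sigma\preceq C_{\max}I$. Put $\chi=C_{\max}/C_{\min}$.

For nonempty $\mathcal U\subseteq\mathcal M$ and $h\sim N(0,I_p)$, define

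$$D(\mathcal U)=\Big\{\frac{z-u}{\|z-u\|}:z\in\mathcal M,\ u\in\mathcal U,\ z\ne u\Big\},\qquad \omega(\mathcal U)=\mathbb E\sup_{d\in D(\mathcal U)}\langle h,d\rangle.$$

**Proposition 2.** *Let $\epsilon\in(0,\frac12]$, $t>0$ and $\omega=\omega(\mathcal U)$. Suppose*

$$n\ge\max\Big\{\frac{2\chi(\omega+t)^2}{(1-\epsilon)^3},\ \frac{4(t+1)^2}{\epsilon^2}\Big\}.\tag{5}$$

*With probability at least $1-5e^{-t^2/2}$, (RSC) holds at every $u\in\mathcal U$ with*

$$\mu=\epsilon(1-\epsilon)C_{\min},\qquad\gamma=\epsilon\mu/2,\tag{6}$$

*and $\|Xd\|^2\le4nC_{\max}$ for all $d\in D(\mathcal U)$.*

**Corollary 1.** *In Gaussian regression, let $F=0$ and $\omega=\omega(\{\theta^*\})$. Assume (5) and choose $\mu$ by (6). With probability at least $1-6e^{-t^2/2}$, every stationary point of (2) satisfies*

$$\|\widetilde\theta-\theta^*\|\le r_n:=\frac{4\sqrt{C_{\max}}}{\epsilon^2C_{\min}}\cdot\frac{\|w\|}{\sqrt n}\cdot\frac{\omega+t}{\sqrt n}.$$

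Lemma 2 gives $\omega^2\lesssim s\log p+s_{\mathcal G}(m+\log q)$ in Example 1. This is the rate of Yang & Lozano's Corollary 1, now without a side constraint. In Example 2 it gives $\omega^2\lesssim(r(d_1+d_2)+s)\log p$, without incoherence or spikiness assumptions.

## 4. Support Set Recovery Guarantees

The denoising gap also takes the place of the primal-dual witness construction.

**Theorem 2.** *Suppose (RSC) holds at $\widehat\theta\in\mathcal M$ and $G(\widehat\theta)=0$. Then $\widehat\theta$ is the only stationary point of (2). It is also the only global minimizer of $\mathcal L+F$ over $\mathcal M$.*

For example, let $\mathcal M$ be a finite union of subspaces with $F=0$, and let $\widehat\theta$ minimize $\mathcal L$ on one of them, $V$. Points of $V$ contribute nothing positive to (4). Hence $G(\widehat\theta)=0$ whenever

$$\operatorname{dist}(\widehat\theta,\mathcal M\setminus V)\ge\frac2\gamma\sup_{d\in D(\{\widehat\theta\})}|\langle\nabla\mathcal L(\widehat\theta),d\rangle|.$$

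For Example 1, a group-by-group calculation gives explicit conditions.

**Corollary 2.** *Consider Gaussian regression in Example 1, with $w\sim N(0,\sigma^2I)$ and $\delta\in(0,\frac15)$. In (1) and (2), take*

$$\mu=\frac{C_{\min}}4,\qquad\nu_i=\frac{128\chi\sigma^2\ell_i}{n},\qquad\ell_1=\log\frac{2m(s+s_{\mathcal G})}\delta,\qquad\ell_2=\log\frac q\delta.$$

*Suppose $n\ge C\chi\big(s\log p+s_{\mathcal G}(m+\log q)+\log(1/\delta)\big)$ for a sufficiently large universal $C$. Suppose also that every nonzero entry and every nonzero group of $\theta^*$ satisfy*

$$(\theta^*_j)^2\ge\frac{256\nu_1}{C_{\min}},\qquad\|\theta^*_g\|^2\ge\frac{256\nu_2}{C_{\min}}.\tag{7}$$

*Then, with probability at least $1-5\delta$:*

*(a) The only stationary point of (2) in $\mathbb R^p$ is the least squares estimator $\widehat\theta$ on $\operatorname{supp}\theta^*$.*

*(b) $\operatorname{sign}\widehat\theta=\operatorname{sign}\theta^*$, and $\|\widehat\theta-\theta^*\|_\infty\le4\sigma\sqrt{\ell_1/(nC_{\min})}$.*

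The numbers $s$ and $s_{\mathcal G}$ need only be upper bounds, and zeros inside active groups are recovered too. The cost $\log q$ of locating a group is borne by the norm of the whole group. By comparison, the oracle claim of Yang & Lozano asks every nonzero entry to exceed a multiple of $\max\{\lambda_1,\lambda_2\}$, which for $a=2$ is of order $\sigma\sqrt{(m+\log p)/n}$.

## 5. Computational Guarantees and a Sharp Threshold

There is no need to evaluate $\mathcal R$. Starting from any $\theta_0\in\mathcal M$, iterate

$$z_k=\mathcal D\big(\theta_k-\nabla\mathcal L(\theta_k)/\mu\big),\qquad\theta_{k+1}=(1-\alpha)\theta_k+\alpha z_k.\tag{8}$$

This is the method of Frank & Wolfe (1956), applied to the law of the mixture in (2). It takes a long gradient step, denoises, and then damps the move. We use one further condition.

**(RSM)** The loss is convex and twice continuously differentiable. For some $L\ge\mu$, we have $d^\top\nabla^2\mathcal L(\theta)d\le L\|d\|^2$ for all $d\in\mathcal M-u$ and $\theta\in\operatorname{conv}\mathcal M$.

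**Theorem 3.** *Suppose (RSC) and (RSM) hold at $u$. Set*

$$\alpha=\frac{\mu^2\gamma}{260L^3},\qquad\varrho=\frac{\alpha\gamma}{3\mu},\qquad\Phi_0=(\mathcal L+F)(\theta_0)-(\mathcal L+F)(u)+G(u).$$

*Then the iterates (8) satisfy*

$$\|\theta_k-u\|^2\le\frac2\gamma(1-\varrho)^k\Phi_0+\frac{12\mu}{\gamma^2}G(u).$$

**Corollary 3.** *Take $L=4C_{\max}$. Under the assumptions of Corollary 1, and with the same probability,*

$$\|\theta_k-\theta^*\|^2\le\frac{2\Phi_0}\gamma\exp\Big(-\frac{c\,\epsilon^5k}{\chi^3}\Big)+\frac{12}\epsilon r_n^2,$$

*where $c>0$ is universal. Under the assumptions of Corollary 2, and with the probability stated there, $\theta_k$ converges linearly to $\widehat\theta$.*

**Remark (damping is needed).** Let $\mathcal M=\{(0,0),(1,\pm\frac12)\}$, $F=0$ and $\mathcal L(\theta)=\frac12(\theta_1^2+4\theta_2^2)$. Then (RSC) holds with $\kappa=1$ and $\tau=0$, so (8) converges to the origin. A gradient step of size $\eta$ from $(1,\pm\frac12)$ gives a point $v$ with

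$$2\max_\pm\langle v,(1,\pm\tfrac12)\rangle=2-2\eta+\tfrac12|1-4\eta|\ge\tfrac32>\tfrac54=\|(1,\tfrac12)\|^2.$$

So $v$ never projects to the origin. Ordinary projected gradient descent fails here for every sequence of step sizes.

We now show that the sample size in Corollary 3 is optimal among black-box methods. A *black-box algorithm* receives $X$, $y$, $C_{\min}$ and $C_{\max}$. It may use randomness and unlimited computation, but it accesses $\mathcal M$ only by adaptive calls to a projection.

**Theorem 4.** *Fix $\chi\ge1$ and $\epsilon\in(0,1)$. For every sufficiently large $m$ there is a distribution over noiseless Gaussian regression problems $(\mathcal M,\theta^*,\Sigma)$, each with a specified projection and with $\chi^{-1}I\preceq\Sigma\preceq I$, such that:*

*(a) With probability tending to one as $m\to\infty$, we have $2\,\omega(\{\theta^*\})^2\le(1+o(1))m$.*

*(b) If $n\le(1-\epsilon)\chi m$, every black-box algorithm making at most $e^{\epsilon^2m/128}$ calls has squared error at least $(1-1/m)\|\theta^*\|^2$ with probability at least $1-4e^{-\epsilon^2m/128}$.*

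The worst-case number of calls therefore passes from exponential to logarithmic at $n=2\chi\omega^2$. For isotropic designs, about $\omega^2$ samples identify the target in any model (Gordon, 1988), and a convex program attains this for convex models. In this setting the black-box price of non-convexity is exactly a factor of two.

## 6. Concluding Remarks

Relaxing a superposition as a whole gives a landscape without spurious stationary points for every closed model satisfying (RSC). When (RSM) also holds, the remaining computational work is denoising, which does not involve the design.

Denoising can itself be hard, so our method runs in polynomial time only when the denoiser does. The threshold $2\chi\omega^2$ is proved for Gaussian designs and is sharp in the worst case. Particular models, or algorithms with an explicit description of the model, may need fewer samples.

# Appendix

For a reference point $u$ and a mixture $Z$ with mean $\theta$, we write $G=G(u)$ and

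$$\Delta=\theta-u,\qquad E=\mathbb E\|Z-u\|^2=\|\Delta\|^2+\operatorname{Var}Z.$$

We also define

$$\begin{aligned}
J(Z)&=\mathcal L(\theta)+\mathbb EF(Z)+\tfrac\mu2\operatorname{Var}Z,\\
\ell(z)&=\langle\nabla\mathcal L(\theta),z-\theta\rangle+\tfrac\mu2\|z-\theta\|^2+F(z),\\
\Gamma&=\mathbb E\ell(Z)-\ell(u).
\end{aligned}$$

Let $Z^{z,\alpha}$ equal $z\in\mathcal M$ with probability $\alpha$, and otherwise be drawn from the law of $Z$. Its mean is $\theta+\alpha(z-\theta)$ and its variance is $(1-\alpha)\operatorname{Var}Z+\alpha(1-\alpha)\|z-\theta\|^2$. Hence

$$J(Z^{z,\alpha})\le J(Z)-\alpha\big(\mathbb E\ell(Z)-\ell(z)\big)+B_\alpha,\tag{9}$$

where $B_\alpha=\mathcal L(\theta+\alpha(z-\theta))-\mathcal L(\theta)-\alpha\langle\nabla\mathcal L(\theta),z-\theta\rangle$.

## A. Proof of Proposition 1

Let $\theta_1>4(\lambda_1+\lambda_2)$, which holds near $\theta_1=9\lambda$. Consider any decomposition $\theta=\alpha+\beta$.

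If $\|\beta\|_a\ge4\lambda_2$, its cost is at least $2\lambda_2^2=2.2\lambda^2$. Otherwise $\alpha_1>4\lambda$, and its cost is at least

$$2\lambda^2+\rho_\lambda(\alpha_2)+\rho_\lambda(\beta_2)\ge2\lambda^2+\rho_\lambda(\theta_2),$$

since $\rho_{\lambda_2}\ge\rho_\lambda$ and $\rho_\lambda$ is subadditive. The choices $\beta=\theta$ and $\alpha=\theta$ attain these two bounds. Therefore

$$\mathcal R_\square(\theta)=2\lambda^2+\min\{0.2\lambda^2,\rho_\lambda(\theta_2)\}.$$

Since $\rho_\lambda(\lambda/4)=\frac{31}{128}\lambda^2>0.2\lambda^2$, the branches meet at some $\theta_2\in(0,\lambda/4)$. There the slope drops from a positive value to zero, and adding a quadratic does not remove the drop.

Near $y$ the penalty is constant, so $y$ is a strict local minimum. At $\theta_2=0$ the penalty has one-sided slopes $\pm\lambda$ and the loss has slope $-\lambda/4$. So $\theta^*$ is also a strict local minimum. □

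## B. Proofs for $\ell_2$ Error Bounds

### B.1. Proof of Theorem 1

Let $Z$ attain $\mathcal R(\theta)$, so that $f(\theta)=J(Z)$. Lemma 1(b) gives

$$f(\theta)\ge\mathcal L(u)+F(u)+\tfrac\gamma2\|\Delta\|^2-G.\tag{10}$$

Thus $f$ is coercive. It is also lower semicontinuous, so it attains its minimum.

Next, $f(\theta+\alpha(u-\theta))\le J(Z^{u,\alpha})$. Apply (9) with $z=u$, divide by $\alpha$, and let $\alpha\downarrow0$. Since $B_\alpha=o(\alpha)$, Lemma 1(a) gives

$$f'(\theta;u-\theta)\le-\Gamma\le G-\tfrac\gamma2E\le G-\tfrac\gamma2\|\Delta\|^2.\qquad□$$

### B.2. Proof of Proposition 2

Write $X=A\Sigma^{1/2}$ with $A$ standard Gaussian. Let $T$ be the closed convex hull of $D(\mathcal U)$. Taking the convex hull does not change the supremum of a linear function. By (G2) and (G1) of Appendix E, each of the events

$$\sup_{d\in T}\langle-h,\Sigma^{1/2}d\rangle<\sqrt{C_{\max}}(\omega+t),\qquad\|g\|\ge\sqrt n-1-t$$

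fails with probability at most $e^{-t^2/2}$.

Apply (G3) on $\Sigma^{1/2}T$ with $\psi(x)=-(\sqrt n-1-t)\|x\|$. With probability at least $1-4e^{-t^2/2}$,

$$\|Xd\|\ge(\sqrt n-1-t)\|\Sigma^{1/2}d\|-\sqrt{C_{\max}}(\omega+t)\qquad\text{for all }d\in T.\tag{11}$$

Put $a^2=(1-\epsilon)C_{\min}$ and $b^2=(1-\epsilon)^2a^2/2$. Condition (5) gives

$$\sqrt{C_{\min}}(\sqrt n-1-t)\ge a\sqrt n,\qquad\sqrt{C_{\max}}(\omega+t)\le b\sqrt n.$$

For any $u\in\mathcal U$ and any mixture $Z$, we have $\Delta\in\mathbb E\|Z-u\|\cdot T$ and $\mathbb E\|Z-u\|\le\sqrt E$. So (11) yields

$$\|X\Delta\|/\sqrt n\ge\big(a\|\Delta\|-b\sqrt E\big)_+.$$

For $x,x'\ge0$ we have $(x-x')_+^2\ge\epsilon x^2-\frac\epsilon{1-\epsilon}x'^2$. Indeed, the right side is negative when $x<x'$, and otherwise we use $2xx'\le(1-\epsilon)x^2+x'^2/(1-\epsilon)$. Since $\mu=\epsilon a^2$,

$$\frac{\|X\Delta\|^2}n\ge\mu\Big(\|\Delta\|^2-\frac{1-\epsilon}2E\Big)=\frac{(1+\epsilon)\mu}2\|\Delta\|^2-\frac{(1-\epsilon)\mu}2\operatorname{Var}Z.$$

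This is (3) with the constants in (6).

Finally, (G4), (G2) and (G1) give

$$\sup_{d\in D(\mathcal U)}\|Xd\|\le\sqrt{C_{\max}}(\sqrt n+\omega+t)\le2\sqrt{nC_{\max}},$$

except with probability $e^{-t^2/2}$. □

### B.3. Proof of Corollary 1

Apply Proposition 2 with $\mathcal U=\{\theta^*\}$. Given $w$, the vector $-\nabla\mathcal L(\theta^*)=X^\top w/n$ has the law of $\|w\|\Sigma^{1/2}h/n$. So, except with probability $e^{-t^2/2}$,

$$\sup_{d\in D(\{\theta^*\})}\langle-\nabla\mathcal L(\theta^*),d\rangle\le\xi:=\|w\|\sqrt{C_{\max}}\,(\omega+t)/n.$$

Then $G(\theta^*)\le\sup_{x\ge0}(\xi x-\gamma x^2/2)=\xi^2/(2\gamma)$. Theorem 1 gives $\|\widetilde\theta-\theta^*\|\le\xi/\gamma$. This is at most $r_n$ because $\gamma\ge\epsilon^2C_{\min}/4$. □

## C. Proofs for Support Set Recovery Guarantees

### C.1. Proof of Theorem 2

Theorem 1 with $u=\widehat\theta$ shows that no other point is stationary. Since $\mathcal R\le F$ on $\mathcal M$, inequality (10) with $G=0$ shows that $\widehat\theta$ uniquely minimizes both $f$ and $\mathcal L+F$. In particular it is stationary. □

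### C.2. Proof of Corollary 2

Let $S=\operatorname{supp}\theta^*$. Apply Proposition 2 with $\mathcal U=\mathcal M$, $\epsilon=\frac12$ and $t^2=2\log(5/\delta)$. Lemma 2(a) shows that (5) holds. With probability at least $1-\delta$, (RSC) then holds at every point of $\mathcal M$, including $\widehat\theta$, with $\gamma=C_{\min}/16$ and $\kappa=3C_{\min}/16$. It remains to prove (b) and $G(\widehat\theta)=0$.

**The oracle estimator.** Taking constant mixtures in (3) gives $X_S^\top X_S\succeq n\kappa I$. Given $X$, each coordinate of $\widehat\theta_S-\theta_S^*$ is therefore centered Gaussian with variance at most $\sigma^2/(n\kappa)$.

At most $m(s+s_{\mathcal G})$ coordinates lie in groups that meet $S$. A union bound gives the $\ell_\infty$ estimate in (b), except with probability $\delta$. By (7) we then have $|\widehat\theta_j-\theta_j^*|\le|\theta_j^*|/2$ on $S$. The signs agree, and

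$$\gamma\widehat\theta_j^2\ge4\nu_1\quad(j\in S),\qquad\gamma\|\widehat\theta_g\|^2\ge4\nu_2\quad(g\cap S\ne\emptyset).\tag{12}$$

**The gradient.** Let $\zeta=\nabla\mathcal L(\widehat\theta)=-X^\top(I-P)w/n$, where $P$ projects onto the span of $X_S$. Then $\zeta_S=0$.

Except with probability $e^{-n/2}\le\delta$, we have $\|w\|\le2\sigma\sqrt n$. Condition on such a $w$ and on $X_S$. The conditional mean of $X_{S^c}$ has its columns in the span of $X_S$. So $\zeta_{S^c}$ is centered Gaussian with covariance at most $v^2I$, where $v^2=4C_{\max}\sigma^2/n$. Note that $2\gamma\nu_i=4v^2\ell_i$.

By a union bound, except with probability $\delta$,

$$\zeta_j^2\le2\gamma\nu_1\qquad\text{for all }j\text{ in groups that meet }S.\tag{13}$$

For a nonempty subset $B$ of a group, (G1) gives $\|\zeta_B\|^2\le v^2(2|B|+4x)$ except with probability $e^{-x}$. Choose $x=\ell_2+|B|\log(2m)$. These failure probabilities sum to at most $\delta$. Since $2+4\log(2m)\le4\ell_1$, all such $B$ satisfy

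$$\|\zeta_B\|^2\le2\gamma(\nu_1|B|+\nu_2).\tag{14}$$

**The denoising gap.** For $z\in\mathcal M$, the quantity

$$\tfrac\gamma2\|z-\widehat\theta\|^2+\langle\zeta,z-\widehat\theta\rangle+F(z)-F(\widehat\theta)$$

is a sum over groups. A group on which both vectors vanish contributes zero. There are three other cases.

1. The group misses $S$, and $B=\operatorname{supp}z_g\ne\emptyset$. It contributes at least $\nu_1|B|+\nu_2-\|\zeta_B\|^2/(2\gamma)$, which is nonnegative by (14).
2. The group meets $S$, and $z_g\ne0$. The $\nu_2$ terms cancel. An added coordinate contributes at least $\nu_1-\zeta_j^2/(2\gamma)$, and a deleted one contributes $\gamma\widehat\theta_j^2/2-\nu_1$. Both are nonnegative by (13) and (12). The remaining coordinates contribute nonnegative terms.
3. The group meets $S$, and $z_g=0$. It contributes $\frac\gamma2\|\widehat\theta_g\|^2-\nu_1|S\cap g|-\nu_2$, which is nonnegative by (12).

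Hence $G(\widehat\theta)=0$, and Theorem 2 applies. The five failure probabilities total at most $5\delta$. □

## D. Proofs for Computational Guarantees

### D.1. Proof of Theorem 3

Define mixtures by $Z_0=\theta_0$ and $Z_{k+1}=Z_k^{z_k,\alpha}$, so that $\mathbb EZ_k=\theta_k$. Put $\Phi_k=J(Z_k)-J(u)+G$.

Fix $k$, take $Z=Z_k$, and write $e=z_k-u$ and $H=\Gamma+G$. Lemma 1 gives

$$E\le2H/\gamma,\qquad E\le2\Phi_k/\gamma.\tag{15}$$

By convexity, $\mathcal L(\theta_k)-\mathcal L(u)\le\langle\nabla\mathcal L(\theta_k),\Delta\rangle$. Since $\gamma\le\mu/2$, it follows that

$$\Phi_k\le H+\frac\mu2\|\Delta\|^2\le\Big(1+\frac\mu\gamma\Big)H\le\frac{3\mu}{2\gamma}H.\tag{16}$$

Each Hessian of $\mathcal L$ on $\operatorname{conv}\mathcal M$ defines a seminorm. By (RSM), $e$ has seminorm at most $\sqrt L\|e\|$. By the triangle inequality, $\Delta=\mathbb E(Z-u)$ has seminorm at most $\sqrt{LE}$. Integrating the Hessian along segments gives

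$$|\langle\nabla\mathcal L(\theta_k)-\nabla\mathcal L(u),e\rangle|\le L\sqrt E\,\|e\|,\qquad B_\alpha\le\alpha^2L(\|e\|^2+E),\tag{17}$$

where $B_\alpha$ is taken at $z=z_k$.

The point $z_k$ minimizes $\ell$ over $\mathcal M$. Using (4), (17) and $\mu\le L$,

$$\begin{aligned}
0\ge\ell(z_k)-\ell(u)&=\langle\nabla\mathcal L(\theta_k)-\nabla\mathcal L(u)-\mu\Delta,e\rangle+\tfrac\mu2\|e\|^2\\
&\qquad+\langle\nabla\mathcal L(u),e\rangle+F(z_k)-F(u)\\
&\ge-2L\sqrt E\,\|e\|+\tfrac\mu4\|e\|^2-G.
\end{aligned}$$

Since $2L\sqrt E\|e\|\le\frac\mu8\|e\|^2+8L^2E/\mu$, we obtain $\|e\|^2\le64L^2E/\mu^2+8G/\mu$. With (17), (15) and the choice of $\alpha$, this yields

$$B_\alpha\le\frac{130\alpha^2L^3}{\mu^2\gamma}H+\frac{8\alpha^2L}\mu G\le\frac\alpha2H+\alpha G.$$

Now apply (9), the inequality $\ell(z_k)\le\ell(u)$, and (16):

$$\Phi_{k+1}\le\Phi_k-\alpha(H-G)+\frac\alpha2H+\alpha G\le(1-\varrho)\Phi_k+2\alpha G.$$

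Thus $\Phi_k\le(1-\varrho)^k\Phi_0+6\mu G/\gamma$. The second inequality in (15) completes the proof. □

### D.2. Proof of Corollary 3

Proposition 2 gives (RSM) with $L=4C_{\max}$. By (6),

$$\varrho=\frac{\mu\gamma^2}{780L^3}\ge\frac{c\,\epsilon^5}{\chi^3}.$$

For the first claim, Section B.3 gives $G(\theta^*)\le\gamma r_n^2/2$, and $6\mu/\gamma=12/\epsilon$. For the second, Section C.2 gives $G(\widehat\theta)=0$. □

### D.3. Proof of Theorem 4

Split $p=m^2$ coordinates into $m$ groups of size $m$. Let $\mathcal B$ be the set of unit vectors supported on a single group. Draw $u$ uniformly from the unit sphere, and set

$$\theta^*=u,\qquad\mathcal M=\mathcal B\cup\{u\},\qquad\Sigma=I-(1-\chi^{-1})uu^\top.$$

Fix a projection $\mathcal D_0$ onto $\mathcal B$. The projection onto $\mathcal M$ returns $\mathcal D_0(v)$ unless $u$ is strictly closer to $v$. All points of $\mathcal M$ are unit vectors, and $\max_g\|v_g\|\ge\|v\|/\sqrt m$. So the projection returns $\mathcal D_0(v)$ whenever

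$$\langle v,u\rangle\le\|v\|/\sqrt m.\tag{18}$$

**(a) The width.** Let $b=\max_g\|u_g\|$. Writing $u$ as a normalized Gaussian vector shows that $b\le2/\sqrt m$ with probability tending to one. Every $z\in\mathcal B$ satisfies $\|z-u\|^2\ge2-2b$. Therefore

$$\omega(\{u\})\le\frac{\mathbb E\max_g\|h_g\|+\mathbb E|\langle h,u\rangle|}{\sqrt{2-2b}}\le\frac{\sqrt m+\sqrt{2\log m}+1}{\sqrt{2-2b}},$$

which proves (a).

**(b) What the data reveal.** Given $u$, the density of $X$ is proportional to

$$\exp\big(-\tfrac12\|X\|_F^2-\tfrac{\chi-1}2\|Xu\|^2\big),$$

with a normalizing constant that does not depend on $u$. Given $X$, the law of $u$ is thus invariant under orthogonal maps that fix the row space of $X$ pointwise. These maps preserve $y=Xu$. Consequently, given $(X,y)$,

$$u=X^+y+\sqrt{1-\|X^+y\|^2}\ \xi,\tag{19}$$

where $X^+$ is the pseudoinverse and $\xi$ is uniform on the unit sphere of $\ker X$.

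Since $y\sim N(0,I_n/\chi)$, except with probability $e^{-\epsilon^2m/128}$ we have

$$\|y\|\le\sqrt{n/\chi}+\epsilon\sqrt m/8\le(1-3\epsilon/8)\sqrt m.$$

On $u^\perp$, the matrix $X$ is standard Gaussian. By (G4), except with probability $e^{-m/2}$, its smallest singular value is at least $\sqrt{m^2-1}-\sqrt{\chi m}-\sqrt m$. For large $m$ these bounds give

$$\|X^+y\|\le(1-\epsilon/4)/\sqrt m.\tag{20}$$

**What the calls reveal.** Run the algorithm with $\mathcal D_0$ in place of the true projection, allowing $N\le e^{\epsilon^2m/128}$ calls. Its queries and output depend only on $(X,y)$ and its own randomness. Condition on these, and assume (20).

By (19), a query or output $v$ can violate (18) only if $\langle v,\xi\rangle>\epsilon\|v\|/(4\sqrt m)$. For large $m$, $\dim\ker X\ge m^2/2$. By (G5), this event has probability at most $e^{-\epsilon^2m/64}$.

All queries and the output therefore satisfy (18), except with total probability

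$$(N+1)e^{-\epsilon^2m/64}+e^{-\epsilon^2m/128}+e^{-m/2}\le4e^{-\epsilon^2m/128}.$$

When they do, induction on the calls shows that the true run is identical to this run. Its output $v$ satisfies

$$\|v-u\|^2\ge\|v\|^2-2\|v\|/\sqrt m+1\ge1-1/m.\qquad□$$

## E. Useful Lemmas for Proofs

**Lemma 1.** *If (RSC) holds at $u$, then every mixture $Z$ satisfies*

$$\text{(a)}\quad\Gamma\ge\tfrac\gamma2E-G,\qquad\qquad\text{(b)}\quad J(Z)-J(u)\ge\tfrac\gamma2E-G.$$

*Proof.* Put $\Lambda=\langle\nabla\mathcal L(u),\Delta\rangle+\mathbb EF(Z)-F(u)$. Averaging (4) over the values of $Z$ gives $\Lambda\ge-\frac\gamma2E-G$.

Since $\kappa-\frac\mu2=\frac\mu2-\tau=\gamma$, inequality (3) gives

$$\Gamma=\langle\nabla\mathcal L(\theta)-\nabla\mathcal L(u),\Delta\rangle+\tfrac\mu2\operatorname{Var}Z-\tfrac\mu2\|\Delta\|^2+\Lambda\ge\gamma E+\Lambda.$$

This proves (a).

For (b), note that the right side of (3) equals $\mu\|\Delta\|^2-\tau E$. For $x\in(0,1]$, the mixture $Z^{u,1-x}$ has mean $u+x\Delta$ and mean squared distance $xE$ from $u$. Apply (3) to it and divide by $x$:

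$$\langle\nabla\mathcal L(u+x\Delta)-\nabla\mathcal L(u),\Delta\rangle\ge\mu x\|\Delta\|^2-\tau E.$$

Integrating over $x$ gives

$$J(Z)-J(u)\ge\tfrac\mu2\|\Delta\|^2-\tau E+\tfrac\mu2\operatorname{Var}Z+\Lambda=\gamma E+\Lambda.\qquad□$$

**Lemma 2.** *(a) Let $\mathcal M=\sum_i\mathcal M_i$ be a finite sum, where $\mathcal M_i$ is a union of $N_i$ subspaces of dimension at most $k_i$. Then*

$$\omega(\mathcal M)^2\le4\sum_ik_i+8\sum_i\log N_i.$$

*(b) In Example 2, $\omega(\mathcal M)^2\le C(r(d_1+d_2)+s)\log p$ for a universal $C$.*

*Proof.* (a) The set $\mathcal M-\mathcal M$ lies in a union of $\prod_iN_i^2$ subspaces of dimension at most $2\sum_ik_i$. Apply (G1) to the norms of the projections of $h$ onto them. This gives $\omega(\mathcal M)\le(2\sum_ik_i)^{1/2}+(4\sum_i\log N_i)^{1/2}$.

(b) Put $K=2r(d_1+d_2)+2s$. Since $\omega^2\le p$, we may assume $K\le p$. Let $D_0$ be the set of unit matrices $UV^\top+S$, where $U,V$ have $2r$ columns and $S$ is $2s$-sparse. Its closure contains $D(\mathcal M)$.

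Take a maximal $p^{-1/2}$-separated subset of $D_0$. Its size is $N\le(3\sqrt p)^p$, and $\omega(\mathcal M)\le\sqrt{2\log N}+1$.

A random hyperplane through the origin separates a given pair of these points with probability at least $1/(\pi\sqrt p)$. By a union bound, some $M=p+\lceil2\pi\sqrt p\log N\rceil$ hyperplanes avoid all the points and separate all pairs.

Fix one of at most $p^{2s}$ supports for $S$. The $M$ linear functionals become polynomials of degree at most two in $K$ variables. By Warren (1968), $M\ge K$ such polynomials realize at most $(8eM/K)^K$ strict sign patterns. Hence $N\le p^{2s}(8eM/K)^K$. Since $M$ is polynomial in $p$, we get $\log N\le CK\log p$. □

**Standard facts.** Let $A\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$ and $h\in\mathbb R^p$ have independent standard normal entries. See Vershynin (2018) for background. Fact (G3) is due to Gordon (1988), in the form given by Thrampoulidis et al. (2015).

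- **(G1)** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $t$, in a given direction, with probability at most $e^{-t^2/2}$. The expected maximum of $N$ such functions exceeds their largest mean by at most $\sqrt{2\log N}$. Also, $\sqrt n-1\le\mathbb E\|g\|\le\sqrt n$.
- **(G2)** For bounded $T$, $\ \mathbb E\sup_{d\in T}\langle h,\Sigma^{1/2}d\rangle\le\sqrt{C_{\max}}\ \mathbb E\sup_{d\in T}\langle h,d\rangle$.
- **(G3)** For compact $T$, continuous $\psi$ and real $c$,
$$\mathbb P\Big[\min_{x\in T}\{\|Ax\|+\psi(x)\}<c\Big]\le2\,\mathbb P\Big[\min_{x\in T}\{\|g\|\|x\|+\langle h,x\rangle+\psi(x)\}\le c\Big].$$
- **(G4)** For bounded $T$, $\ \mathbb E\sup_{x\in T}\|Ax\|\le\sqrt n\sup_{x\in T}\|x\|+\mathbb E\sup_{x\in T}\langle h,x\rangle$. If $n\le p$, the smallest singular value of $A$ is at least $\sqrt p-\sqrt n-t$, except with probability $e^{-t^2/2}$.
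- **(G5)** If $\xi$ is uniform on the unit sphere of a $k$-dimensional subspace, $\|v\|\le1$ and $t>0$, then $\mathbb P[\langle v,\xi\rangle\ge t]\le e^{-kt^2/2}$.
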